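# Private SGD Learns Its Optimal Clipping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best clipping threshold for differentially private SGD is a quantile of the per-sample gradient norms at the optimum, which is not known in advance. A widely used rule of Andrew et al. tracks a quantile of the current norms through noisy counts, but existing analyses replace this rule by an exact quantile oracle. We analyze the rule itself, with a floor on the threshold, for smooth losses whose average is strongly convex. With a suitable target quantile, the error under $\rho$-zCDP is governed by the roughly $\sqrt{d/\rho}$ largest gradient norms at the optimum, plus an exponentially small term. The method is given no bound on these norms or on their moments. A lower bound shows that, outside very low dimension, knowing them would improve the leading term by at most a constant factor. We also determine the optimal exponent under interpolation, up to a constant.

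## 1 Introduction

Differentially private SGD (DP-SGD) [1] is the standard method for training models on sensitive data. We study it on the finite-sum problem
$$x^*=\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $f_i$ belongs to the $i$-th individual. Each iteration replaces every sampled gradient $g$ by $\mathrm{clip}_C(g)=\min\{1,C/\|g\|\}\,g$, sums the results, and adds Gaussian noise proportional to $C$. A small threshold $C$ biases the step, and a large one buries it in noise.

Andrew et al. [4] proposed to learn $C$ during training. Their rule privately counts the clipped gradients and updates $C$ multiplicatively, steering the clipped fraction towards a target. This creates a feedback loop: the threshold sets the noise, the noise moves the iterate, and the iterate changes the quantile being tracked. To our knowledge, it has been open whether this loop attains an optimal error, even for strongly convex problems, and which target it should use.

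Our approach comes from Alfarra et al. [2], who learn the batch size of non-private SGD. They express the optimal parameter through the per-sample gradient norms at $x^*$, substitute the norms seen along the trajectory, and compare the two using smoothness and strong convexity. We carry out this programme for the clipping threshold. The new difficulty is that the norms are private, so the method sees only one noisy count per step.

**Contributions.**

- **Convergence of the learned threshold.** We bound the error of the coupled iteration for every batch size and noise level, with no quantile oracle (Theorem 4).
- **Rates set by the optimum.** Our bounds involve gradient norms at $x^*$ only, and the method adapts to all of their tail profiles at once (Theorem 5).
- **Optimality.** We prove a lower bound for each tail profile (Theorem 3). Section 4 gives the range in which the two bounds match.
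- **Population risk.** We obtain the heavy-tailed rates for all moment orders simultaneously, with moments taken only at the minimizer (Corollary 6).

**Related work.** Optimal private rates for Lipschitz losses are due to Bassily et al. [7]. Later work allows heavy tails [13, 16, 9, 6], with moment bounds that hold over the whole domain and are used to tune the algorithm. Koloskova et al. [14] quantify the bias of a fixed threshold.

The closest works on quantile clipping are those of Merad and Gaïffas [17] and Shulgin and Richtárik [18]. The latter treats private nonconvex optimization and observes that the clipped fraction should decrease over time. Both analyze clipping at the exact current quantile. For linear regression under tail assumptions on the data, [20, 15] adapt to the residual scale through separate private estimation routines. Asi et al. [5] obtain exponentially small privacy error under exact interpolation, together with a method that falls back to the Lipschitz rate otherwise. Our bound also covers the instances between these extremes. For mean estimation, the optimal threshold is known to be an order statistic [3, 12].

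**Privacy overview.** Two datasets are neighbours if they differ in one function. An algorithm is $\rho$-zCDP if its output laws on neighbours have Rényi divergence at most $\rho a$ at every order $a>1$. We use the following known facts.

**Theorem 1 (Bun and Steinke [8]).**

1. Adding $\mathcal N(0,z^2I)$ to a query of Euclidean sensitivity $\Delta$ is $\Delta^2/(2z^2)$-zCDP.
2. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
3. On datasets differing in $m$ entries, the output laws of a $\rho$-zCDP algorithm have KL divergence at most $m^2\rho$.
4. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.

Privacy will hold on all datasets. The next two assumptions are used for accuracy only.

**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz, and $f$ is $\mu$-strongly convex. The $f_i$ need not be convex.

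**Assumption 2.** The minimizer lies in $\mathcal X=\{x:\|x-x^0\|\le R\}$.

We write $f^*=f(x^*)$, and $\kappa=L/\mu$ when all $L_i\le L$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 2 Deriving the Optimal Clipping Threshold

**Formulas for $\sigma$ and $\mathcal L$.** Clipping affects only the largest gradients, so we measure noise and smoothness by upper tails. For $a\in\mathbb R_+^n$ and $p\ge0$, let
$$\mathrm{top}_p(a)=\max\Big\{\frac1n\sum_i w_ia_i:\ w\in[0,1]^n,\ \sum_i w_i\le pn\Big\}.$$
For integer $pn\le n$, this is the sum of the $pn$ largest entries divided by $n$. Define
$$\sigma(x,p)=\mathrm{top}_p\big((\|\nabla f_i(x)\|)_i\big),\qquad \sigma^*(p)=\sigma(x^*,p),\qquad \mathcal L(p)=\mathrm{top}_p\big((L_i)_i\big).$$
If all $L_i\le L$, then $\mathcal L(p)\le pL$. Let $g(x,C)=\frac1n\sum_i\mathrm{clip}_C(\nabla f_i(x))$, and let $b(x,C)$ be the fraction of indices with $\|\nabla f_i(x)\|>C$.

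**Lemma 2.** The function $p\mapsto\mathrm{top}_p(a)$ is nondecreasing, and $p\mapsto\mathrm{top}_p(a)/p$ is nonincreasing. For $p\in(0,1]$, $C>0$ and $b=b(x,C)$:

(i) $|\sigma(x,p)-\sigma(x',p)|\le\mathcal L(p)\|x-x'\|$ for all $x'$.

(ii) $\|g(x,C)-\nabla f(x)\|\le\frac1n\sum_i(\|\nabla f_i(x)\|-C)_+\le(1+b/p)\,\sigma(x,p)$.

(iii) If $b>p/2$, then $pC\le2\sigma(x,p)$.

(iv) $\min_{C\ge0}\big\{\frac1n\sum_i(a_i-C)_++pC\big\}=\mathrm{top}_p(a)$, and the $\lceil pn\rceil$-th largest entry of $a$ is a minimizer.

**Optimal threshold.** Put
$$s_0=\frac1n\sqrt{\frac d\rho},$$
and suppose $s_0\le1$. A $\rho$-zCDP Gaussian release of $g(x^*,C)$ carries noise of size about $s_0C$. By (ii) and (iv), the sum of this noise and the bias bound is smallest when $C$ is the $\lceil\sqrt{d/\rho}\rceil$-th largest gradient norm at $x^*$. Call this threshold $C^*$. The minimum equals $\sigma^*(s_0)$, which suggests an optimization error of order $\sigma^*(s_0)^2/\mu$. The next theorem shows that no private algorithm can guarantee less.

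**Theorem 3.** Let $\rho\le1$, $s_0\le1$ and $n\ge\kappa\ge1$. Let $G:[0,1]\to[0,\infty)$ be concave and nondecreasing, with $G(0)=0$. For every $\rho$-zCDP algorithm there is a problem satisfying Assumptions 1 and 2, with convex $f_i$, $L_i\le L$ and $\sigma^*\le G$, on which its output $\hat x$ satisfies
$$\mathbb E f(\hat x)-f^*\ \ge\ \frac\mu2\,\mathbb E\|\hat x-x^*\|^2\ \gtrsim\ \min\Big\{\mu R^2,\frac{G(s_0)^2}{\mu}\Big\}+\mu R^2\exp\Big(-\frac{8\rho n^2}{\kappa^2d}\Big).$$
The algorithm may depend on $G$, $L$, $\mu$ and $R$.

## 3 Proposed Algorithm

The threshold $C^*$ depends on $x^*$, so we aim at the corresponding quantile at $x^k$. By Lemma 2(i), this substitution costs $\mathcal L(p)\|x^k-x^*\|$. Strong convexity absorbs the cost once $\mathcal L(p)$ is a small fraction of $\mu$.

The inputs are $\mu$, $R$, $x^0$, an accuracy exponent $J\ge1$, an expected batch size $\tau\in[1,n]$, a noise multiplier $z$, and target fractions $p_0\ge\dots\ge p_T>0$. Set
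$$\Lambda=J+\log(3n^2),\qquad C_{\min}=\mu Re^{-J},\qquad v=\Lambda+(d+\Lambda)\frac{z^2}{\tau^2},$$
$$\alpha_k=\frac{p_k^2}{2^{15}v},\qquad \gamma_k=\frac{128\,\alpha_k}{\mu},\qquad \eta_k=\frac{16\Lambda\alpha_k}{p_k}. \tag{1}$$

> **Algorithm 1: DP-SGD with a learned threshold**
>
> Initialize $C^0=\mu R$. For $k=0,\dots,T-1$:
>
> 1. Include each index in $S^k$ independently with probability $\tau/n$. Draw independent $\xi^k\sim\mathcal N(0,I_d)$ and $\zeta^k\sim\mathcal N(0,1)$.
> 2. $\tilde g^k\leftarrow\frac1\tau\big(\sum_{i\in S^k}\mathrm{clip}_{C^k}(\nabla f_i(x^k))+zC^k\xi^k\big)$.
> 3. $\tilde b^k\leftarrow\frac1\tau\big(\#\{i\in S^k:\|\nabla f_i(x^k)\|>C^k\}+z\zeta^k\big)$.
> 4. $x^{k+1}\leftarrow\Pi_{\mathcal X}(x^k-\gamma_k\tilde g^k)$.
> 5. $C^{k+1}\leftarrow\max\{C_{\min},\ C^k\exp(\eta_k(\tilde b^k-p_k))\}$.
>
> **Output:** $x^T$ and the weighted average $\bar x=\sum_{k<T}\pi_kx^k$, where $\pi_k\propto\alpha_k\prod_{j=k+1}^{T-1}(1-\alpha_j)$.

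Step 5 is the geometric update of [4] with a floor added. We also project the iterates and allow the target to decrease.

**Theorem 4.** Let Assumptions 1 and 2 hold, and suppose that
$$\mathcal L(p_0)\le\frac\mu{300},\qquad p_T\ge\frac1n,\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac12\ \ (k<T),\qquad \sum_{k<T}\alpha_k\ge J.$$
Then Algorithm 1 satisfies
$$\mathcal E:=\mathbb E f(\bar x)-f^*+\mu\,\mathbb E\|x^T-x^*\|^2\ \lesssim\ \frac{\sigma^*(p_T)^2}{\mu}+\mu R^2e^{-J}.$$

The proof never shows that $C^k$ is close to the current quantile. It multiplies the squared distance by a weight that decreases in $C^k$. If too many gradients are clipped, the threshold rises, and the resulting fall in the weight offsets the bias. If the threshold is too large, it contracts, which offsets the noise.

The batch size and the noise enter Theorem 4 only through $z/\tau$, so any accountant for the subsampled Gaussian mechanism can be combined with it. We state the private rates for full batches, where Theorem 1 suffices.

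**Theorem 5.** Let $\rho\le1$ and $s=\frac1n\sqrt{(d+\Lambda)/\rho}$. Choose an even $T\ge\Lambda/s^2$, $\tau=n$ and $z^2=5T/(2\rho)$. Then Algorithm 1 is $\rho$-zCDP. Suppose also that Assumptions 1 and 2 hold and that
$$\mathcal L\big(512\sqrt J\,s\big)\le\mu/300. \tag{2}$$
In each case below, $p_k$ is determined from $\alpha_k$ by (1).

(i) *Decreasing target.* If $\frac1{\alpha_k}=\frac T{2J}+\frac12\big(k-\frac T2\big)_+$, then
$$\mathcal E\lesssim\frac{\sigma^*(s)^2}{\mu}+\mu R^2e^{-J}.$$

(ii) *Constant target.* If $\alpha_k=2J/T$, the same bound holds with the first term multiplied by $J$.

(iii) *Interpolation.* Suppose $\nabla f_i(x^*)=0$ for all $i$. Use $\alpha_k=2J/T$, $C_{\min}=0$ and $C^0=\mu R/p_0$, and replace $\Lambda$ by $2$ everywhere, including in $s$. Then $\mathbb E\|x^T-x^*\|^2\le2R^2e^{-2J}$.

If all $L_i\le L$, condition (2) holds once $n$ exceeds a universal multiple of $\kappa\sqrt{J(d+\Lambda)/\rho}$. The step sizes in (i) follow the familiar constant-then-decreasing pattern [11, 19]. The target fraction is proportional to the square root of the step size and ends at order $s$.

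**Size of the learned threshold.** When $\sigma^*(p_T)\le\sqrt n\,\mu R$, the proof of Theorem 4 also gives
$$\sum_k\pi_k\,\mathbb E(p_kC^k)^2\lesssim\sigma^*(p_T)^2+\mu^2R^2e^{-J}.$$
Up to the exponential term, the threshold is thus on average at most of order $\sigma^*(p_T)/p_T$. This is the mean of the $p_Tn$ largest gradient norms at the optimum, however large the gradients are elsewhere.

## 4 Consequences

**Tightness.** Let all $L_i\le L$ and $\sigma^*\le G$, with $G(s_0)\le\mu R$. Suppose $d\ge\log(3n^2)$ and
$$1\le J\le\min\{d,\ c_0\,\rho n^2/(\kappa^2d)\},$$
where $c_0$ is a small universal constant. Then $s\le\sqrt3\,s_0$ and (2) holds, so Theorem 5(i) gives
$$\mathcal E\lesssim G(s_0)^2/\mu+\mu R^2e^{-J}.$$
The first term matches Theorem 3 up to a constant, for every such $G$ at once. The second matches up to a constant in the exponent, down to relative accuracy $e^{-d}$.

Under interpolation, Theorem 5(iii) removes both restrictions involving $d$ alone. Once $\rho n^2/(\kappa^2d)$ exceeds a universal constant, the minimax squared distance is $R^2\exp(-\Theta(\rho n^2/(\kappa^2d)))$. Theorem 3 also shows that order $\kappa\sqrt{d/\rho}$ samples are necessary to reduce the initial distance by a large factor.

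**Examples.** Hölder's inequality gives, for $q\ge2$,
$$\sigma(x,s)\le s^{1-1/q}\Big(\frac1n\sum_i\|\nabla f_i(x)\|^q\Big)^{1/q}. \tag{3}$$
If all gradient norms at $x^*$ are at most $G_*$, the leading error is $G_*^2(d+\Lambda)/(\mu\rho n^2)$. This has the form of the classical rate [7], with the Lipschitz constant replaced by $G_*$.

If the losses are nonnegative and $L$-smooth, then $\|\nabla f_i(x^*)\|^2\le2Lf_i(x^*)$. Taking $q=2$ in (3) gives the multiplicative guarantee
$$\mathbb E f(\bar x)\le\big(1+O(\kappa s)\big)f^*+O(\mu R^2e^{-J}).$$

**Corollary 6.** Let the $f_i$ be i.i.d., $\mu$-strongly convex and $L$-smooth, and let $F=\mathbb E f_i$ have its minimizer $x^\circ$ in $\mathcal X$. Put $M_q=(\mathbb E\|\nabla f_i(x^\circ)\|^q)^{1/q}$. If (2) holds with $L_i=L$ and $\rho\le1/\Lambda$, the method of Theorem 5(i) satisfies
$$\mathbb E F(\bar x)-F(x^\circ)\lesssim\frac{M_2^2}{\mu n}+\inf_{q\ge2}\frac{M_q^2}{\mu}\,s^{2-2/q}+\mu R^2e^{-J}.$$

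Rates of this form in [6] use known moments of $\sup_x\|\nabla f_i(x)\|$. Here the moments are unknown and are taken at a single point. In exchange, we need smoothness and condition (2).

**Limitations.** The method needs $\mu$ and $R$, and nonconvex objectives are not covered. The lower bound is for zCDP only. Outside the range given above, a gap between $d+\Lambda$ and $d$ remains for non-interpolating problems. We have not optimized the constants or the number of iterations, and we report no experiments.

## Appendix A. Proof of Lemma 2

The feasible set of weights grows with $p$. If $w$ is feasible for $p'\ge p$, then $(p/p')w$ is feasible for $p$. This proves both monotonicity claims.

(i) For every feasible $w$, smoothness gives
$$\frac1n\sum_iw_i\|\nabla f_i(x)\|\le\frac1n\sum_iw_i\|\nabla f_i(x')\|+\frac1n\sum_iw_iL_i\|x-x'\|.$$
Maximize over $w$, then exchange $x$ and $x'$.

(ii) Clipping moves $\nabla f_i(x)$ by exactly $(\|\nabla f_i(x)\|-C)_+$. Only $bn$ of these numbers are nonzero. Their sum divided by $n$ is therefore at most $\sigma(x,b)\le\max\{1,b/p\}\,\sigma(x,p)$.

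(iii) Give weight $p/(2b)<1$ to each clipped index and weight zero to the others. These weights are feasible and have value at least $pC/2$.

(iv) Every feasible $w$ and every $C\ge0$ satisfy $\sum_iw_ia_i\le\sum_i(a_i-C)_++pnC$. Sort $a_1\ge\dots\ge a_n$ and let $j=\lceil pn\rceil$. Equality holds for $C=a_j$, with $w_i=1$ for $i<j$, $w_j=pn-j+1$, and $w_i=0$ for $i>j$. ∎

## Appendix B. Proof of Theorem 3

We use group privacy to bound mutual information, as in [8]. Translate so that $x^0=0$, and let $\theta$ be uniform on $[-t/\sqrt d,t/\sqrt d]^d$, where $0<t\le R$. Consider any family of datasets in which the minimizer is $\theta$ and only the first $m$ functions depend on $\theta$.

By Theorem 1, the output law at each $\theta$ has KL divergence at most $m^2\rho$ from the output law at $\theta=0$. Hence $I(\theta;\hat x)\le m^2\rho$. Write $H$ for differential entropy. Gaussians maximize it under a second-moment constraint, so
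$$d\log\frac{2t}{\sqrt d}-m^2\rho\le H(\theta\mid\hat x)\le H(\theta-\hat x)\le\frac d2\log\Big(\frac{2\pi e}{d}\,\mathbb E\|\hat x-\theta\|^2\Big).$$
Therefore some member of the family has
$$\mathbb E\|\hat x-x^*\|^2\ge\frac{2}{\pi e}\,t^2\exp(-2m^2\rho/d). \tag{4}$$

*First family.* We may assume $G(s_0)>0$. Let $m=\lceil\sqrt{d/\rho}\rceil$, so that $m\le n$ and $m^2\rho\le4d$. Let $t=\min\{R,G(m/n)/(2\mu)\}$ and
$$f_i(x)=\frac\mu2\|x\|^2-\mathbf 1\{i\le m\}\frac{\mu n}{m}\langle\theta,x\rangle.$$
The minimizer is $\theta$. The gradient norms there are $\mu\|\theta\|(n/m-1)$ for $i\le m$ and $\mu\|\theta\|$ for $i>m$. Each is at most $\mu tn/m$, and their mean is at most $2\mu t$. Thus
$$\sigma^*(p)\le\mu t\min\{pn/m,2\}\le G(m/n)\min\{pn/m,1\}\le G(p),$$
by concavity and monotonicity of $G$. Since $m/n\ge s_0$, inequality (4) gives the first term of the theorem.

*Second family.* Let $m=\lceil n/\kappa\rceil\le2n/\kappa$ and $t=R$. Take $f_i(x)=\frac L2\|x-\theta\|^2$ for $i\le m$ and $f_i=0$ otherwise. The average has curvature $mL/n\ge\mu$, and $\sigma^*\equiv0$. Inequality (4) gives the second term.

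The larger of the two terms is at least half their sum. ∎

## Appendix C. Proof of bounds on the threshold update

Fix an iteration, condition on the past, and drop the index $k$. Write
$$h=\gamma\mu=\frac{p^2}{256v},\quad b=b(x,C),\quad y=\frac bp,\quad \chi=\mathbf 1\{y>\tfrac12\},\quad c=\frac{pC}{\mu},\quad Z=\eta(\tilde b-p).$$
In all our applications $\Lambda\ge2$. Also $p<1$, because $\mathcal L(p)\le\mu/300$ while $\mathcal L(1)\ge\mu$. From (1),
$$\eta p=\frac{\Lambda h}{8},\qquad \eta=\frac{\Lambda p}{2048v}\le\frac1{2048},\qquad \frac{\eta^2v}{\Lambda}=\frac{\eta p}{2048}. \tag{5}$$

**Lemma 7.** We have $\gamma^2\mathbb E\|\tilde g\|^2\le hc^2/256$ and $\mathbb EZ^2\le\Lambda^2h/32$. For $|\lambda|\le2$,
$$M(\lambda):=\mathbb Ee^{\lambda Z}\le\exp\Big(\frac{\Lambda h}8\Big[\lambda(y-1)+\frac{|\lambda|}8\Big]\Big).$$

*Proof.* Since $\mathbb E|S|^2\le\tau^2+\tau\le2\tau^2$, we have $\mathbb E\|\tilde g\|^2\le(2+dz^2/\tau^2)C^2\le vC^2$. Moreover $\gamma^2vC^2=hc^2/256$.

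The count in $\tilde b$ is binomial with parameters $nb$ and $\tau/n$. Using $1+z^2/\tau^2\le v/\Lambda$ and (5),
$$\mathbb EZ^2\le\eta^2\Big((b-p)^2+\frac b\tau+\frac{z^2}{\tau^2}\Big)\le\frac{2\eta^2v}\Lambda=\frac{\Lambda h}{8192}.$$
For $|t|\le1$,
$$\log\mathbb Ee^{t\tilde b}\le\tau b(e^{t/\tau}-1)+\frac{t^2z^2}{2\tau^2}\le tb+\frac{t^2v}\Lambda.$$
Taking $t=\lambda\eta$ gives $\log M(\lambda)\le\eta p\,[\lambda(y-1)+\lambda^2/2048]$, which implies the claim. ∎

For $t,t'\in[0,1]$ we have
$$e^{t-t'}\le(1+2t)(1-t'/2)\le1+2t-t'/2. \tag{6}$$
By (5), both $\Lambda h/8=\eta p$ and $\Lambda hy/8=\eta b$ are at most $1/2048$, so (6) applies to the exponents in Lemma 7. Using also $2y-\frac74\le2y\chi-\frac12$, we obtain
$$M(-1/\Lambda)\le1+\frac{9h}{32}-\frac{hy}{16},\qquad M(-2)\le1+\Lambda h,\qquad M(2)\le1+\frac{\Lambda hy\chi}2-\frac{\Lambda h}{32}. \tag{7}$$

## Appendix D. Proof of Theorem 4

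We prove a slightly stronger statement, which is needed for Corollary 6 and does not use Assumption 2. Fix any $x^\circ\in\mathcal X$, and put
$$\sigma^\circ(p)=\sigma(x^\circ,p)+\|\nabla f(x^\circ)\|,\qquad B(x)=f(x)-f(x^\circ)-\langle\nabla f(x^\circ),x-x^\circ\rangle\ge0.$$
We show that
$$\mathbb EB(\bar x)+\mu\,\mathbb E\|x^T-x^\circ\|^2\lesssim\frac{\sigma^\circ(p_T)^2}\mu+\mu R^2e^{-J}. \tag{8}$$
Theorem 4 is the case $x^\circ=x^*$. Note that $\sigma^\circ(p)$ is nondecreasing and $\sigma^\circ(p)/p$ is nonincreasing.

The smoothness constant of $f$ is at most $\mathcal L(1)\le\mathcal L(p_0)/p_0\le n\mu$. Hence the left side of (8) is at most $6n\mu R^2$, and we may assume
$$\sigma^\circ(p_T)\le\sqrt n\,\mu R. \tag{9}$$

**The potential.** Let $\vartheta=1/300$ and
$$D_k=\Big(\frac{\sigma^\circ(p_k)}{\vartheta\mu}\Big)^2,\qquad u_k=\|x^k-x^\circ\|^2+D_k,\qquad \varphi_k=\Big(\frac{C_{\min}}{C^k}\Big)^{1/\Lambda}\in(0,1],$$
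$$Q_k=\frac{p_k^2}{\mu^2\Lambda}\Big((C^k)^2+\frac{C_{\min}^4}{(C^k)^2}\Big),\qquad V_k=(1+\varphi_k)u_k+Q_k.$$
We keep the notation of Appendix C, mark the next iteration by a prime, and write $\Delta=x-x^\circ$. Since $C\ge C_{\min}$ and $\Lambda\ge2$, we have $Q\le c^2$.

**Step 1: comparison with the reference point.** By Lemma 2(i) and $\mathcal L(p)\le\vartheta\mu$,
$$\sigma(x,p)+\|\nabla f(x^\circ)\|\le\vartheta\mu(\sqrt D+\|\Delta\|)\le\vartheta\mu\sqrt{2u}. \tag{10}$$
Suppose $\chi=1$. Lemma 2(iii) and (10) give $c^2\le8\vartheta^2u$. Together with (9) and $p\ge p_T\ge1/n$, they also give
$$C\le\frac{2\sigma^\circ(p_T)}{p_T}+\frac{4\vartheta\mu R}{p}\le3n^2\mu R=e^\Lambda C_{\min}.$$
Thus
$$\chi=1\quad\Longrightarrow\quad c^2\le8\vartheta^2u\ \text{ and }\ \varphi\ge1/e. \tag{11}$$

**Step 2: the distance.** The projection is nonexpansive and $D'\le D$, so
$$u'\le\tilde u:=u-2\gamma\langle\tilde g,\Delta\rangle+\gamma^2\|\tilde g\|^2.$$
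Strong convexity gives $\langle\nabla f(x)-\nabla f(x^\circ),\Delta\rangle\ge B(x)+\frac\mu2\|\Delta\|^2$. Since $\mathbb E\tilde g=g(x,C)$, Lemma 2(ii) and (10) give
$$\|\mathbb E\tilde g-\nabla f(x)+\nabla f(x^\circ)\|\le(1+y)\vartheta\mu\sqrt{2u}.$$
Using $\|\Delta\|^2=u-D$, $2\sqrt2\le3$ and Lemma 7, we get
$$\mathbb E\tilde u\le(1-h)u-2\gamma B(x)+hD+3\vartheta h(1+y)u+\frac{hc^2}{256}. \tag{12}$$

**Step 3: the weight.** Write
$$(1+\varphi')u'\le(1+\varphi)\tilde u+u(\varphi'-\varphi)+(\tilde u-u)(\varphi'-\varphi).$$
Because $C'\ge Ce^Z$, we have $\varphi'\le\varphi e^{-Z/\Lambda}$. By (7),
$$u\,\mathbb E(\varphi'-\varphi)\le\frac{9hu}{32}-\frac{\varphi hyu}{16}.$$

The quantity $\log(C/C_{\min})$ stays nonnegative and changes by at most $|Z|$. Therefore $|\varphi'-\varphi|\le\min\{1,|Z|/\Lambda\}$. Young's inequality and Lemma 7 give
$$\mathbb E\big[(\tilde u-u)(\varphi'-\varphi)\big]\le2\gamma^2\mathbb E\|\tilde g\|^2+\|\Delta\|^2\,\mathbb E(\varphi'-\varphi)^2\le\frac{hc^2}{128}+\frac{hu}{32}.$$
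This does not require $\tilde g$ and $\tilde b$ to be independent.

Combining these bounds with (12) and $1\le1+\varphi\le2$ yields
$$\mathbb E[(1+\varphi')u']\le(1-h)(1+\varphi)u-2\gamma B(x)+2hD+\frac{hc^2}{64}+\Big(\frac5{16}+6\vartheta\Big)hu+\Big(6\vartheta-\frac\varphi{16}\Big)hyu. \tag{13}$$

**Step 4: the threshold.** The function $t\mapsto t^2+C_{\min}^4/t^2$ is minimized at $C_{\min}$, so applying the floor cannot increase it. Also $p'\le p$ and $pC_{\min}/\mu\le Re^{-J}$. By (7) and (11),
$$\mathbb EQ'\le\frac{p^2}{\mu^2\Lambda}\Big(C^2M(2)+\frac{C_{\min}^4}{C^2}M(-2)\Big)\le Q-\frac{hc^2}{32}+4\vartheta^2hy\chi u+hR^2e^{-2J}. \tag{14}$$

**Step 5: contraction.** Add (13) and (14), and consider the terms containing $y$.

- If $\chi=1$, their sum is negative by (11), because $6\vartheta+4\vartheta^2<0.021<1/(16e)$.
- If $\chi=0$, then $y\le1/2$, and their sum is at most $3\vartheta hu$.

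Since $\frac5{16}+9\vartheta<\frac12$, all the terms containing $u$ total at most $(1-h/2)(1+\varphi)u$. Recall that $h=128\alpha$. The terms containing $c^2$ total $-2\alpha c^2\le-\alpha Q-\alpha c^2$. Hence
$$\mathbb EV'\le(1-\alpha)V-\alpha\Big(\frac{256}\mu B(x)+c^2\Big)+\alpha\big(256D+128R^2e^{-2J}\big). \tag{15}$$

**Step 6: unrolling.** Expectations are now unconditional. Let $\Gamma_k=\prod_{j=k}^{T-1}(1-\alpha_j)$ and $\omega_k=\alpha_k\Gamma_{k+1}$. Then $\sum_{k<T}\omega_k=1-\Gamma_0$ and $\Gamma_0\le e^{-J}\le1/2$. Initially $V_0\le3R^2+2D_0$. Moreover $D_k\le(p_k/p_T)^2D_T=(\alpha_k/\alpha_T)D_T$. Iterating (15) gives
$$\mathbb EV_T+\sum_{k<T}\omega_k\,\mathbb E\Big[\frac{256}\mu B(x^k)+c_k^2\Big]\le131R^2e^{-J}+\frac{256D_T}{\alpha_T}A_T,$$
where $A_0=\alpha_0$ and $A_{k+1}=(1-\alpha_k)A_k+\alpha_k^2$.

We have $A_k\le2\alpha_k$ by induction, since
$$A_{k+1}\le2\alpha_k\Big(1-\frac{\alpha_k}2\Big)\le\frac2{1/\alpha_k+1/2}\le2\alpha_{k+1}.$$
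The right side of the unrolled bound is therefore at most $131R^2e^{-J}+512D_T$. Finally, $V_T\ge\|x^T-x^\circ\|^2$, $\pi_k\le2\omega_k$, and $B$ is convex. This proves (8). The terms $c_k^2$ give the bound on the thresholds stated in Section 3. ∎

## Appendix E. Proof of Theorem 5

**Privacy.** For $\tau=n$, the pair $(n\tilde g^k/C^k,\,n\tilde b^k)$ is a query plus $\mathcal N(0,z^2I_{d+1})$. Replacing one function changes the vector part of the query by at most $2$ and the count by at most $1$. Each iteration is thus $5/(2z^2)$-zCDP. The iterates and thresholds are functions of earlier releases, so Theorem 1 gives $\rho$-zCDP.

**Parts (i) and (ii).** We have $v=\Lambda+\frac52Ts^2\in[2Ts^2,4Ts^2]$. Both schedules satisfy the increment condition of Theorem 4, and their first $T/2$ terms sum to $J$. In both,
$$p_0^2=2^{16}vJ/T\le2^{18}Js^2,$$
so (2) gives $\mathcal L(p_0)\le\mu/300$.

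In (i), $1/\alpha_T\in[T/4,3T/4]$, which gives $s\le p_T\le725s$. In (ii), $s\le p_T\le512\sqrt J\,s$. Since $s\ge1/n$, Theorem 4 applies. The claims follow from $\sigma^*(p_T)\le(p_T/s)\,\sigma^*(s)$. In case (i), the same argument gives (8) with $\sigma^\circ(s)$ in place of $\sigma^\circ(p_T)$.

**Part (iii).** As above, $\mathcal L(p)\le\vartheta\mu$, and Appendix C applies with $\Lambda=2$. Let $r=\|x-x^*\|^2$, so that $\sigma(x,p)\le\vartheta\mu\sqrt r$. We use the potential $W=r/c+c\ge2\sqrt r$.

From $\langle\nabla f(x),x-x^*\rangle\ge\mu r$, Lemma 2(ii) and Lemma 7,
$$\mathbb Er'\le r\,e^{-2h+2\vartheta h(1+y)}+\frac{hc^2}{256},\qquad M(-1)\le e^{\frac h4(\frac98-y)}\le2.$$
Because $\tau=n$, the variables $r'$ and $c'=ce^Z$ are conditionally independent. Using (6),
$$\mathbb E\frac{r'}{c'}\le\frac rc\,e^{-h-hy/5}+\frac{hc}{128}\le\frac rc\Big(1-\frac h2-\frac{hy}{10}\Big)+\frac{hc}{128}.$$
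Since $y-\frac78\le y\chi-\frac38$, Lemma 7 and (6) also give
$$\mathbb Ec'=cM(1)\le c\Big(1+\frac{hy\chi}2-\frac{3h}{64}\Big).$$
If $\chi=1$, Lemma 2(iii) gives $c\le4\vartheta^2r/c$. The terms containing $y$ therefore have a nonpositive sum, and $\mathbb EW'\le(1-\alpha)W$.

Initially $c=R$, so $W_0\le2R$. Hence $\mathbb E\|x^T-x^*\|\le Re^{-\alpha T}=Re^{-2J}$. The claim follows because $\|x^T-x^*\|\le2R$. ∎

## Appendix F. Proof of Corollary 6

Define $B_i(x)=f_i(x)-f_i(x^\circ)-\langle\nabla f_i(x^\circ),x-x^\circ\rangle$. On $\mathcal X$ we have $0\le B_i\le2LR^2$, and the average of the $B_i$ is the function $B$ of Appendix D.

Since $\mathbb E\nabla f_i(x^\circ)=0$, we have $\mathbb E\|\nabla f(x^\circ)\|^2=M_2^2/n$. By (3) and Jensen's inequality, $\mathbb E\,\sigma(x^\circ,s)^2\le s^{2-2/q}M_q^2$. Apply (8) conditionally on the data, in the form given in Appendix E, and average over the data:
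$$\mathbb EB(\bar x)\lesssim\frac{M_2^2}{\mu n}+\frac{M_q^2}\mu s^{2-2/q}+\mu R^2e^{-J}. \tag{16}$$

It remains to use the standard fact that privacy implies generalization [10]. By Theorem 1 and $\rho\le1/\Lambda$, the algorithm is $(3,e^{-\Lambda})$-differentially private. Let $\bar x^{(i)}$ be its output when $f_i$ is replaced by an independent copy. This output has the same law as $\bar x$ and is independent of $f_i$.

Condition on all the functions and integrate the privacy inequality over the level sets of $B_i$. This gives
$$\mathbb EF(\bar x)-F(x^\circ)=\mathbb EB_i(\bar x^{(i)})\le e^3\,\mathbb EB_i(\bar x)+2LR^2e^{-\Lambda}.$$
Condition (2) implies $\kappa\le n$, so the last term is at most $\mu R^2e^{-J}$. Averaging over $i$ and applying (16) completes the proof. ∎
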